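# OPTIMAL PARTITIONS FOR SUMS OF EUCLIDEAN DISTANCES: AN EXPONENT LINEAR IN THE DIMENSION

Claude

*Autonomous unpublished manuscript*

**Abstract.** The min-sum clustering problem asks for a partition of $n$ distinct points of $\mathbb R^d$ into $p$ parts, of unrestricted sizes, which minimizes the sum of the Euclidean distances within the parts. For $p=2$ this is the Euclidean maximum cut problem. For every fixed $p$ we prove that there are at most $n^{O(d)}$ optimal partitions, and that a randomized algorithm finds them all with $n^{O(d)}$ operations on real numbers. The linear dependence on $d$ is best possible for the number of optimal partitions. In the usual bit model, the exponential time hypothesis rules out running time $f(d)\,n^{o(d)}$.

**Key words.** clustering, optimal partitions, Euclidean maximum cut

**AMS subject classifications.** 62H30, 05A18, 68Q25

## 1. Introduction.

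Let $X$ be a set of $n$ distinct points in $\mathbb R^d$, and let $2\le p\le n$. A *$p$-partition* $\pi=(\pi_1,\dots,\pi_p)$ divides $X$ into $p$ nonempty parts whose sizes are not prescribed. We call it *optimal* if it minimizes

$$F(\pi)=\sum_{i=1}^p\ \sum_{\{x,y\}\subset\pi_i}|x-y|, \tag{1}$$

where $|\cdot|$ is the Euclidean norm. Already for $p=2$ there are $2^{n-1}-1$ candidates, so one would like to confine the optimal partitions to a much smaller family.

For costs built from *squared* distances this is well understood. Fisher [9] showed that consecutive partitions suffice for the sum of squares on the line. Boros and Hammer [3] introduced nested partitions and proved them optimal for the sum of squared pairwise distances in any dimension. Boros and Hwang [4] derived such results from a general condition on the effect of interchanging two points. For these costs the parts are separated by spheres or hyperplanes, which leads to algorithms with running time $n^{O(d)}$ for fixed $p$; see Inaba, Katoh, and Imai [10].

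For the cost (1) itself, the nestedness theorem of [3] concerns the line. In higher dimensions nestedness would not bound the number of candidates, since every partition of a set in convex position is nested. Moreover, the surface separating two optimal parts is defined by a sum of $n$ square roots, not by a few parameters.

The case $p=2$ is polynomially solvable on the line and in tree metrics [12], and is NP-hard when $d$ is part of the input [1]. Approximation schemes exist for fixed $p$ in every metric space [8, 7, 13]. To our knowledge, no exact polynomial algorithm has been published even for $p=d=2$.

In this paper we show that, for fixed $p$, the cost (1) admits the same bound $n^{O(d)}$ as its squared counterpart, and that the order of the exponent cannot be improved. We replace the interchange of two points in [4] by the interchange of two weighted sets. The resulting inequalities allow the error of an approximate solution to be halved at the price of guessing, on average, $O(d)$ bits. The guesses use Maurey's sampling method [14]. As in the work of Karger and Stein on minimum cuts [11], the number of optimal solutions is bounded through the probability of finding any one of them.

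## 2. The main results.

Call a partition *stable* if its cost cannot be lowered by redistributing the points of any two parts between these two parts, one of which may become empty. Our algorithms perform exact arithmetic, square roots, and comparisons on real numbers at unit cost, and may draw random points from intervals and balls. The letter $C$ denotes positive absolute constants, not always the same, and $B(o,r)$ is a closed ball.

THEOREM 2.1. *There is a randomized algorithm which, given $X$ and $p$, runs in time polynomial in $n$ and $d$ and outputs each stable $p$-partition with probability at least $n^{-C_pd}$, where $C_p\le p^C$.*

Throughout this section $\pi$ is a fixed stable partition, unknown to the algorithm. To *guess* an object is to generate it at random in polynomial time. A run in which some step is undefined is abandoned.

**Two consequences of stability.** Fix $i\ne j$ and put $Y=\pi_i\cup\pi_j$,

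$$g(x)=\sum_{y\in\pi_i}|x-y|-\sum_{y\in\pi_j}|x-y|,\qquad c(x)=|g(x)|. \tag{2}$$

Moving a single point shows that $g\le0$ on $\pi_i$ and $g\ge0$ on $\pi_j$.

Consider weightings $a:\pi_i\to[0,1]$ and $b:\pi_j\to[0,1]$, extended by zero. Sets are identified with their indicator functions. Write $|a|=\sum a_x$ for the mass of $a$, and let $c(a)=\sum a_xc(x)$ and $D(a,b)=\sum_{x,y}a_xb_y|x-y|$. Move each $x\in Y$ to the other part with probability $a_x+b_x$, independently. The expected change of cost is $c(a)+c(b)+D(a-b,a-b)$. Hence

$$c(a)+c(b)\ \ge\ 2D(a,b)-D(a,a)-D(b,b). \tag{3}$$

LEMMA 2.2. *Let $t,r>0$ and $\lambda\ge40$. Suppose that $B(o,r)$ contains at least $t$ points of $\pi_j$ with $c\le2tr$. Then at most $4t/\lambda$ points $x\in\pi_i$ satisfy both $|x-o|\ge\lambda r$ and $c(x)\le t|x-o|/2$. The same holds with $i$ and $j$ interchanged.*

*Proof.* Let $b$ have mass $t$ on the given points of $\pi_j$. If there are $m$ points $x$ as described, let $a$ have mass $\min(m,t/8)$ on them. With $S=\sum a_x|x-o|$, (3) and the triangle inequality give

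$$tS/2+2t^2r\ \ge\ (2tS-t^2r/4)-tS/4-2t^2r .$$

Thus $S\le4tr$ and $|a|\le4t/\lambda<t/8$, so $m=|a|$. □

For the next lemma let

$$f_y(x)=|x-y|-|y|,\qquad u(x)=(x,|x|^2)\in\mathbb R^{d+1},\qquad \hat y=y/|y|.$$

It is essential that its constants do not depend on $d$.

LEMMA 2.3. *There is a Hilbert space of functions on $B(0,1)$, with norm $\|\cdot\|_1$, for which the following statements hold. Here $\|f\|_s=\|f(s\,\cdot)/s\|_1$ for $s>0$.*

(a) *We have $|f(x)|\le Cs\|f\|_s$ on $B(0,s)$. Also $\|f_0\|_s\le1$, $\|\langle\cdot,v\rangle\|_s\le2|v|$, and $\|\langle u(\cdot),v\rangle\|_1\le2|v|$.*

(b) *We have $\|f_y-f_z\|_s\le2(|y-z|/s)^{1/2}$. If $|y|\ge s$, then $\|f_y+\langle\cdot,\hat y\rangle\|_s\le Cs/|y|$.*

(c) *If $a,b$ are weightings of equal mass supported in $B(0,1)$, then*

$$\Big|\sum_x(a_x-b_x)f(x)\Big|\le C\|f\|_1\sqrt{c(a)+c(b)} .$$

*Proof.* By Schoenberg's theorem [16], there is a map $\phi$ from $\mathbb R^{d+1}\supset\mathbb R^d$ into a Hilbert space with $\phi(0)=0$ and $\|\phi(x)-\phi(y)\|^2=|x-y|$. Thus

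$$f_y(x)=|x|-2\langle\phi(x),\phi(y)\rangle. \tag{4}$$

For $|x|\le1$ we have $|u(x)|\le\sqrt2$. Hence the vector

$$\Psi(x)=\big(|x|,\ \phi(x),\ 2^{-1}u(x),\ 2^{-2}u(x)^{\otimes2},\ 2^{-3}u(x)^{\otimes 3},\dots\big)$$

has bounded norm in the Hilbert direct sum. Define $\|f\|_1$ to be the least norm of a vector $w$ with $f=\langle\Psi(\cdot),w\rangle$.

By scaling we may take $s=1$. Part (a) is immediate, and (4) gives the first assertion of (b). The second follows from these bounds when $|y|\le10$. For $|y|>10$, put $v=(-2\hat y,1/|y|)$ and expand

$$f_y(x)=\sum_{l\ge1}\binom{1/2}{l}|y|^{1-l}\langle u(x),v\rangle^l .$$

The first term is $-\langle x,\hat y\rangle+|x|^2/(2|y|)$, and the $l$th has norm at most $|y|^{1-l}(2\sqrt5)^l$. This proves (b).

For (c), put $Q=c(a)+c(b)$ and consider the seminorm

$$[f]=\min_{\theta\in\mathbb R}\sum_x(a_x+b_x)|f(x)-\theta| .$$

It bounds $|\sum(a_x-b_x)f(x)|$. Composing $f$ with a Lipschitz function multiplies $[f]$ by at most the Lipschitz constant.

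For weightings $a'\le a$ and $b'\le b$ of equal mass, (3) gives $2\|\sum(a'_x-b'_x)\phi(x)\|^2\le Q$. Let $f=\langle\phi(\cdot),w\rangle$ with $\|w\|\le1$, and let $\bar f_a,\bar f_b$ be its means under $a$ and $b$. Take for $a'$ the restriction of $a$ to $\{f>\bar f_b\}$ or to $\{f<\bar f_b\}$, and for $b'$ a multiple of $b$. This yields $\sum a_x|f(x)-\bar f_b|\le2\sqrt Q$. The symmetric bound also holds, and $|a|\,|\bar f_a-\bar f_b|\le\sqrt Q$. Therefore $[f]\le5\sqrt Q$.

If $e$ is a unit vector orthogonal to $\mathbb R^d$, then

$$2\langle\phi(x),\phi(e)\rangle=|x|+1-\sqrt{1+|x|^2}.$$

On the unit ball, $|x|$ is a $C$-Lipschitz function of this quantity. So $[f_0]\le C\sqrt Q$, and by (4) the same bound holds for $x\mapsto|x-y|$ whenever $|y|\le1$. Squaring and subtracting, we obtain it for $|x|^2$ and $\langle x,y\rangle$. With $\bar u$ the mean of $u$ under $a+b$, it follows that

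$$\sum_x(a_x+b_x)|\langle u(x)-\bar u,v\rangle|\le C|v|\sqrt Q\qquad(v\in\mathbb R^{d+1}). \tag{5}$$

Grothendieck's inequality [15] states that, for a real matrix $(G_{xy})$ and vectors $w_x$ in the unit ball of a Hilbert space,

$$\sum G_{xy}\langle w_x,w_y\rangle\le C\max_{s_x,t_y=\pm1}\sum G_{xy}s_xt_y .$$

Apply it to the Gram matrix of the vectors $(a_x-b_x)(u(x)-\bar u)$. By (5),

$$\Big\|\sum_x(a_x-b_x)\,w_x\otimes(u(x)-\bar u)\Big\|\le C\sqrt Q .$$

Since $u^{\otimes l}-\bar u^{\otimes l}=\sum_{k=0}^{l-1}u^{\otimes k}\otimes(u-\bar u)\otimes\bar u^{\otimes(l-1-k)}$, we get

$$\Big\|\sum_x(a_x-b_x)u(x)^{\otimes l}\Big\|\le Cl\,2^{l/2}\sqrt Q .$$

Summing over the components of $\Psi$ gives $\|\sum(a_x-b_x)\Psi(x)\|\le C\sqrt Q$, which is (c). □

**Approximations.** The algorithm maintains an assignment $\rho$ of the points to $p$ classes $\rho_1,\dots,\rho_p$. It also maintains a function $\omega:X\to\{1,2,\dots,\infty\}$, whose small values indicate where $\rho$ is likely to be wrong. We say that $\omega$ *describes a set $E$ at cost $W$* if

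$$\sum_{x\in X}2^{-\omega(x)^2}\le W,\qquad\sum_{x\in E}\min(\omega(x),\sqrt d)\le W. \tag{6}$$

In particular $|E|\le W$. The pair $(\rho,\omega)$ is a *$W$-approximation* if (6) holds for the set $E$ of points assigned differently by $\rho$ and $\pi$.

In the next three lemmas a $W$-approximation is given, with $W\ge2d/\varepsilon^2$. We put

$$\eta=\varepsilon W/\sqrt d,\qquad M=K\eta,\qquad\Lambda=W/M .$$

Here $K$ is a large absolute constant, fixed in the proof of Lemma 2.5, and $0<\varepsilon\le1/(12K)$. Note that $\Lambda$ does not depend on $W$.

Define $g_\rho$ by (2) with $\rho$ in place of $\pi$. For $o\in X$ the function $h_o(x)=g_\rho(x)-g_\rho(o)$ is known to the algorithm. There are $\alpha_y\in\{0,\pm1,\pm2\}$ such that

$$g(x)-g(o)-h_o(x)=\sum_{y\in E}\alpha_y(|x-y|-|o-y|). \tag{7}$$

Consequently

$$|g(x)-g(o)-h_o(x)|\le2W|x-o|. \tag{8}$$

We first show how to guess the sum in (7), taking $o=0$. For a finite set $\mathcal R$ of positive numbers, a *wide gap* is an open interval $(s_1,s_2)$ between consecutive elements of $\mathcal R\cup\{0,\infty\}$ with $s_2>2s_1$.

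LEMMA 2.4. *Let $\mathcal R$ have least element $1$. With probability at least $(2^d|\mathcal R|)^{-C/\varepsilon^3}$ one can guess a function $\tilde f$ such that $\xi=\sum_{y\in E}\alpha_yf_y-\tilde f$ has the following properties. First, $\|\xi\|_1\le C\eta$. Second, $|\xi(x)|\le C\eta|x|$ whenever $|x|\ge1$, unless $|x|$ lies in one of at most $4/\varepsilon^2$ wide gaps.*

*Proof.* Let $Z_y$ be independent real random variables of mean zero whose variances add up to at most $4\eta^2$. We claim that, with probability at least $1/2$,

$$\sup_{s=1,2,4,\dots}\Big\|\sum_yZ_yf_y\Big\|_s\le C\eta. \tag{9}$$

At scale $s$, replace $f_y$ by $f_0$ if $|y|\le s$, and by $-\langle\cdot,\hat y\rangle$ otherwise. The resulting sum has norm at most $|\sum_{|y|\le s}Z_y|+2|\sum_{|y|>s}Z_y\hat y|$. By Doob's maximal inequality, the supremum of this quantity has second moment at most $C\eta^2$. The remainder for $y$ has squared norm at most $C\min(|y|/s,s/|y|)$, by Lemma 2.3(b), and these bounds add up to at most $C$ over all scales. By independence, the expected squared norms of the total remainders therefore add up to at most $C\eta^2$. Markov's inequality proves the claim.

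Let $E_1=\{y\in E:\omega(y)<\sqrt d\}$ and $E_2=E\setminus E_1$. We approximate the two corresponding sums separately.

*The set $E_1$.* Put $\tau=W/\eta^2\le1/2$. In an ideal experiment, retain each $y\in E_1$ independently with probability $\tau/\omega(y)$ and give it the coefficient $\alpha_y\omega(y)/\tau$. By (6) the variances add up to at most $4\eta^2$. So the error satisfies (9) with probability at least $1/2$.

The algorithm instead retains each $y\in X$ with probability $\tau2^{-\omega(y)^2}$, chooses $\alpha_y$ uniformly from its five values, and uses the same formula for the coefficient. The relative entropy of the ideal distribution with respect to the actual one is at most

$$\sum_{y\in E_1}\frac{\tau}{\omega(y)}\ln\big(5\cdot2^{\omega(y)^2}\big)+2\tau\sum_{y\in X}2^{-\omega(y)^2}\le5\tau W=5d/\varepsilon^2 .$$

If an event has ideal probability at least $1/2$ and actual probability $q$, this relative entropy is at least $\frac12\ln(1/q)-\ln2$. So the algorithm succeeds with probability at least $\frac14e^{-10d/\varepsilon^2}$.

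*The set $E_2$.* Here $|E_2|\le W/\sqrt d$. Retain each point with probability $1/(\varepsilon\eta)$ and give it the coefficient $\alpha_y\varepsilon\eta$. The variances add up to at most $4\eta^2$, and the expected number of retained points is at most $\varepsilon^{-2}$. So some outcome retains at most $4/\varepsilon^2$ points and has an error satisfying (9). It suffices to guess, for each of its points $y$, the value $\alpha_y$ and a point $z$ such that

$$\|f_y-f_z\|_s\le C\varepsilon\quad\text{for all $s>0$ outside at most one wide gap.} \tag{10}$$

Unused guesses are given the coefficient zero.

Suppose first that $\varepsilon^2\le|y|/s_0\le\varepsilon^{-2}$ for some $s_0\in\mathcal R$. Then every $z$ with $|z-y|\le\varepsilon^3|y|$ satisfies (10) for all $s$. Indeed, the first estimate of Lemma 2.3(b) applies for $s\ge\varepsilon|y|$, and the second, together with (a), for $s<\varepsilon|y|$.

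Otherwise $s_1/\varepsilon^2\le|y|<\varepsilon^2s_2$ for some wide gap $(s_1,s_2)$. Move $y$ radially to norm $s_1/\varepsilon^2$. By the same estimates this changes $f_y$ by at most $C\varepsilon$ at all scales $s\le s_1$ and $s\ge s_2$. The new point is either $0$ or covered by the preceding case.

Thus we choose $s_0\in\mathcal R\cup\{0\}$ uniformly, and then $z\in B(0,2s_0/\varepsilon^2)$ uniformly. This gives (10) with probability at least $(\varepsilon^7/2)^d/(|\mathcal R|+1)$. Multiplying all the probabilities proves the lemma. □

**Separating two parts.** Let $P\subset X$ be a known set. We wish to label its points by $i$ and $j$. An *error* of such a labeling is a point of $P\cap Y$ with the wrong label; the labels on $P\setminus Y$ are irrelevant.

Let $\gamma(m)$ be the least $\gamma$ for which some subset of $P\cap Y$ has diameter at most $\gamma/M$, has $c\le\gamma$ at all its points, and contains at least $m$ points of each of $\pi_i,\pi_j$. Put $\gamma^+=\gamma(M)$ and $\gamma^-=\gamma(M/2)$. Then $0<\gamma^-\le\gamma^+\le\infty$.

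An *$M$-window* is a pair $(o,\beta)$ with $o\in X$ and $c(o)\le\beta$, such that $B(o,\beta/M)$ contains at least $M/2$ points with $c\le\beta$ from each of $\pi_i,\pi_j$. An $M$-window is also an $(M/2)$-window.

LEMMA 2.5. *Let $|P\setminus Y|\le W/\varepsilon$. Suppose that either $\gamma^+=\infty$, or an $M$-window with $\beta\le200\gamma^+$ is given. With probability at least $2^{-Cd/\varepsilon^4}$ one can guess a labeling of $P$ and a function $\omega'$ which describes its errors at cost $C\sqrt\varepsilon\,W$.*

*Proof.* Any $O(M)$ errors contribute only $O(K\varepsilon W)$ to (6), whatever $\omega'$ is. We call such a set of errors *negligible*. If $\gamma^+=\infty$, one of the two parts has fewer than $M$ points in $P$. Then one of the two constant labelings will do, with $\omega'=\infty$.

Otherwise translate and scale so that $o=0$ and $\beta/M=1/40$. Let

$$V=\{x\in P:|x|\le1\},\qquad U=\{x\in P:|x|>1,\ |h_o(x)|\le3W|x|\}.$$

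*Step 1: points outside the unit ball.* By (8), $g$ and $h_o$ have the same nonzero sign on $P\setminus(U\cup V)$. We label these points accordingly, without error. On $U$ we have $c(x)\le6W|x|$.

Put $t=\lceil W/\varepsilon\rceil$ and $\lambda=4t/\eta$. Let $U_0$ consist of the $3t$ points of $U$ of least norm, or of all of $U$ if there are fewer. Let $r$ be their largest norm, with $r=1$ if $U$ is empty. If $U\ne U_0$, then one of the two parts has at least $t$ points in $U_0$. Guess which one, and give its label to all $x\in U$ with $|x|\ge\lambda r$. By Lemma 2.2 this makes at most $\eta$ errors.

Let $\mathcal R$ consist of $1$, the norm of every $\lceil\varepsilon^2\eta\rceil$th point of $U_0$ in increasing order, and the numbers $2^lr$ for $0\le l\le\lceil\log_2\lambda\rceil$. Then $|\mathcal R|\le C\sqrt d/\varepsilon^4$. Each wide gap contains the norms of at most $\varepsilon^2\eta$ unlabeled points of $U$.

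Apply Lemma 2.4, and guess a number $g_0$ within $\eta$ of $g(o)$; there are $O(K)$ choices. Put $\tilde g=g_0+h_o+\tilde f$. Label the remaining points of $U$ by $i$ if $\tilde g<0$, and by $j$ otherwise. At most $4\eta$ of these points lie in the exceptional gaps. Any other error among them satisfies

$$c(x)\le|g(x)-\tilde g(x)|\le C\eta|x|\le M|x|/4,$$

provided $K$ is large. Lemma 2.2, applied to the window with $t=M/2$ and $\lambda=40$, bounds the number of such errors by $M/10$. So all errors outside $V$ are negligible, and we put $\omega'=\infty$ on $X\setminus V$.

*Step 2: the labeling of $V$.* Order $V$ by increasing $\tilde g$, and let $\operatorname{pos}(x)$ be the position of $x$. Choose $k$ so that the first $k$ points include exactly $|V\cap\pi_i|$ points of $Y$. Then $k$ is within $2W/\varepsilon$ of $|V\cap\rho_i|$. With probability at least $\varepsilon^2/(C\sqrt d)$ we can therefore guess an integer $k'$ with $|k'-k|\le\eta$.

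Label $x\in V$ by $i$ if $\operatorname{pos}(x)\le k'$, and by $j$ otherwise. Let $\omega'(x)$ be the least positive integer with

$$2^{\omega'(x)^2}\ge\Big(2+\frac{|\operatorname{pos}(x)-k'|}{\varepsilon W}\Big)^2. \tag{11}$$

Then $\sum2^{-\omega'(x)^2}\le C\varepsilon W$.

Let $A$ be the set of points of $V\cap\pi_i$ after position $k$, and $B$ the set of points of $V\cap\pi_j$ up to position $k$. By the choice of $k$ they have the same size $m$. All but $\eta$ of the errors in $V$ belong to $A\cup B$. If $m\le2M$ they are negligible, so assume $m>2M$.

Choose $\theta$ weakly separating the first $k$ values of $\tilde g$ from the others, and put $\tilde c=|\tilde g-\theta|$. By (7), $g-\tilde g$ is $\xi$ plus a constant. For weightings $a,b$ of equal mass on $V$, Lemma 2.3(c) therefore gives

$$c(a)+c(b)=\sum(b_x-a_x)g(x)\le\sum(b_x-a_x)(\tilde g(x)-\theta)+C\eta\sqrt{c(a)+c(b)} .$$

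Hence

$$c(a)+c(b)\le2\sum(b_x-a_x)(\tilde g(x)-\theta)+C\eta^2. \tag{12}$$

Taking $a=A$ and $b=B$, we obtain

$$c(A\cup B)+2\tilde c(A\cup B)\le C\eta^2. \tag{13}$$

The constants in (12) and (13) do not depend on $K$.

Let $\bar u$ be the mean of $u$ over $A\cup B$. By (13) and Lemma 2.3, the means over $A$ and over $B$ are within $C\eta/m$ of $\bar u$. Given $S\subset V\cap Y$ with $|S|\le m$, pair $S\cap\pi_i$ with a multiple of $B$ of the same mass, and $S\cap\pi_j$ with a multiple of $A$. Then (12) and Lemma 2.3 yield

$$\Big|\sum_{x\in S}(u(x)-\bar u)\Big|^2\le C(\tilde c(S)+\eta^2). \tag{14}$$

*Step 3: the errors are not concentrated.* We claim that $|u(z)-\bar u|\ge\kappa$ for all $z\in V$, where $\kappa>0$ is a small absolute constant. Suppose that this fails for $z$. The mean of $|x-z|^2$ over $A\cup B$ equals $\langle\bar u-u(z),(-2z,1)\rangle$, which is at most $\sqrt5\kappa$. By Markov's inequality and (13), at least half of $A$ and half of $B$ satisfy both

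$$|x-z|\le C\sqrt\kappa\qquad\text{and}\qquad c(x)\le C\eta^2/m\le CM/K^2 .$$

Thus $\gamma^+\le CM\max(\sqrt\kappa,K^{-2})$. On the other hand, $\gamma^+\ge\beta/200=M/8000$. This is a contradiction for small $\kappa$ and large $K$. We now fix both constants.

*Step 4: the errors are close to position $k$.* For a unit vector $v$ and a uniformly random unit vector $e$ in $\mathbb R^{d+1}$,

$$\Pr\big(\langle e,v\rangle\ge C^{-1}\sqrt{s/d}\big)\ge2^{-s}\qquad(2\le s\le2d).$$

To see this, generate $e$ by normalizing a standard Gaussian vector. Its component along $v$ exceeds a sufficiently small multiple of $\sqrt s$ with probability at least $\frac43\,2^{-s}$. Independently, its orthogonal component has squared length at most $4d$ with probability at least $3/4$.

By Step 3 and averaging, every $T\subset V$ thus has at least $2^{-s}|T|$ points with $\langle e,u(x)-\bar u\rangle\ge C^{-1}\sqrt{s/d}$ for a common $e$. Take $T=A\cup B$ and $s=2$, and apply (14) to $\lceil m/2\rceil$ such points. In view of (13),

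$$m\le C\sqrt d\,\eta=C\varepsilon W. \tag{15}$$

Next, for $x\in A\cup B$, let $T_x=\{z\in V\cap Y:\tilde c(z)\le\tilde c(x)\}$. If $|T_x|\ge2^sm$ and $2\le s\le2d$, then (14), applied to $m$ such points, gives $m^2s/d\le C(m\tilde c(x)+\eta^2)$. So if we set

$$s_x=2+Cd\big(\tilde c(x)/m+\eta^2/m^2\big)$$

with $C$ large enough, then either $s_x>2d$ or $|T_x|<2^{s_x}m$. Furthermore,

$$|\operatorname{pos}(x)-k'|\le|T_x|+W/\varepsilon+\eta .$$

In either case (11) and (15) give $\min(\omega'(x),\sqrt d)\le C\sqrt{s_x}+C\sqrt{\log(1/\varepsilon)}$. Finally, by the Cauchy–Schwarz inequality, (13), and (15),

$$\sum_{x\in A\cup B}\min(\omega'(x),\sqrt d)\le C\sqrt{m^2+d\eta^2}+Cm\sqrt{\log(1/\varepsilon)}\le C\sqrt\varepsilon\,W .$$

All the guesses succeed together with probability at least $2^{-Cd/\varepsilon^4}$. □

**Finding a window.** Guessing a window from scratch in every round would cost $\log n$ bits each time, which is too much. We charge this cost to a decrease in the number of points at which $c$ is small. Let

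$$N_i(t)=|\{x\in\pi_i:c(x)\le t\}|,\qquad H(t)=(1+N_i(t))(1+N_j(t)),$$

with $N_j$ defined likewise. Put $\ell=\lceil\log_2(32\Lambda)\rceil$, $L=2^{15}\Lambda^2$, and $M'=2^\ell M$. Thus $32W\le M'\le64W$.

LEMMA 2.6. *Suppose that $\gamma^+<\infty$. An $M$-window with $\beta\le100\gamma^+$ can be guessed with the following probabilities.*

(a) *If $|P|\le2W$, the probability is at least $\Lambda^{-C}$.*

(b) *Let $P=\rho_i\cup\rho_j$. Suppose that an $M'$-window $(o',\beta')$ with $\beta'\ge\gamma^+$ is given, or else put $\beta'=\infty$. Then the probability is at least $\Lambda^{-C}q^3$, where $q=H(\gamma^-/L)/H(8\beta')$.*

*Proof.* We begin with (b). Both $P\setminus Y$ and $Y\setminus P$ have at most $W$ points. Let

$$G=\{x\in P:|h_{o'}(x)|\le2\beta'+2W|x-o'|\},$$

or $G=P$ if $\beta'=\infty$. By (8), this known set contains all points of $P$ with $c\le\gamma^+$.

For finite $\beta'$, the points of $G$ satisfy $c(x)\le3\beta'+4W|x-o'|$. This is at most $8\beta'$ within distance $40\beta'/M'$ of $o'$, and at most $M'|x-o'|/4$ beyond that distance. Lemma 2.2 gives $|G\cap\pi_i|\le N_i(8\beta')+M'$, and similarly for $j$. These bounds are trivial if $\beta'=\infty$. With $Z=\{x\in P\cap Y:c(x)\le\gamma^-/L\}$, it follows that

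$$|G|\le(|Z|+4M')/q,\qquad|G\setminus\pi_j|\le(|Z\cap\pi_i|+3M')/q, \tag{16}$$

and symmetrically in $i$ and $j$.

The algorithm chooses at random among the three methods below. Each gives a point $o$ for which all $\beta$ in some interval $[\beta_0,2\beta_0]$ are acceptable, together with an estimate of $\beta_0$ within a factor $\Lambda^C$. Multiplying the estimate by a random power of $2$ then succeeds with probability at least $1/(C\log\Lambda)$. Let $A\subset\pi_i$ and $B\subset\pi_j$ form a set attaining $\gamma^+$, so that $A\cup B\subset G$.

*Case i. $|Z|\le200W$.* For $o\in A$ put

$$\sigma(x)=\max(M|x-o|,\ |g(x)-g(o)|).$$

This is at most $2\gamma^+$ on $A\cup B$. Let $\sigma_0$ be the least number such that $\sigma\le\sigma_0$ on at least half of $A$ and at least half of $B$. Since $g(o)\le0$ and $g\ge0$ on $B$, we have $c(o)\le\sigma_0$. Hence $(o,\beta)$ is a window for every $\beta\ge2\sigma_0$.

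At least $M/2$ points $x\in A\cup B$ have $\sigma(x)\ge\sigma_0$. For these we may take $\beta_0=2\sigma(x)$. By (8), $\max(M|x-o|,|h_o(x)|)$ estimates $\sigma(x)$ within a factor $1+2\Lambda$. Choosing $o$ and $x$ uniformly from $G$ succeeds with probability at least $(M/(2|G|))^2\ge\Lambda^{-C}q^2$.

The same argument with $G=P$ proves (a).

In the remaining cases $|Z|>200W$. Put $r=\gamma^-/M$. Apply Lemma 2.2 with $t=M/2$ around a point of a set attaining $\gamma^-$. It shows that the set $Z'$ of points of $Z$ within distance $40r$ of this point contains at least half of $Z$. For every $o\in Z'$, all $\beta\in[41\gamma^-,100\gamma^+]$ are acceptable. By (16), a uniform point $o\in G$ belongs to $Z'$ with probability at least $q/C$. Given such an $o$, it remains to guess any number in $[\gamma^-/L,80\gamma^+]$.

*Case ii. At least half of $Z'$ lies outside $B(o,r/L)$.* Choose $x\in G$ uniformly. With probability at least $q/C$, the number $M|x-o|$ is as required.

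*Case iii. More than half of $Z'$ lies in $B(o,r/L)$.* One of the parts, say $\pi_j$, has at least $16W$ points of $Z$ in this ball. We guess which part it is. Apply Lemma 2.2 with $t=16W$ and $\lambda=640\Lambda$. With at most $M/10$ exceptions, every $x\in\pi_i$ satisfies

$$|x-o|<\lambda r/L\qquad\text{or}\qquad c(x)>8W|x-o| .$$

Note that $\lambda r/L<r/4$ and $8W\lambda r/L<\gamma^-/4$. So the nonexceptional points of $P\cap\pi_i$ with $c\le\gamma^-/4$ lie in $B(o,r/4)$. There are fewer than $M/2$ of them, by the minimality of $\gamma^-$. Consequently $|Z\cap\pi_i|\le M$, and at least $M/3$ points $x\in A$ satisfy

$$\max(\gamma^-/4,\ 8W|x-o|)<c(x)\le\gamma^+ .$$

Call these points *witnesses*. By (8) and $c(o)\le\gamma^-/L$, a witness satisfies

$$\max(\gamma^-/8,\ 4W|x-o|)\le-h_o(x)\le2\gamma^+ .$$

List the points $z\in G$ with $-h_o(z)\ge4W|z-o|$ in decreasing order of $-h_o(z)$. If $z$ precedes a witness, then $-g(z)\ge-h_o(z)/2-c(o)>0$, so $z\notin\pi_j$. By (16), all witnesses occur among the first $4M'/q$ positions. Choose position $k$ with probability proportional to $(M+k)^{-2}$. This selects a witness $x$ with probability at least $\Lambda^{-C}q^2$, and $-h_o(x)$ is the required number. □

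*Proof of Theorem 2.1.* Take $\varepsilon=1/(Cp^4)$, so small that the cost in Lemma 2.5 is at most $W/(2p^2)$. Any $\rho$, together with $\omega=1$, is an $n$-approximation. Round $k=0,1,\dots$ turns a $W_k$-approximation into a $W_{k+1}$-approximation, where $W_k=n2^{-k}$. We continue as long as $W_k\ge2d/\varepsilon^2$.

A round has two stages. In the first, apply Lemma 2.5 to $P=\rho_i\cup\rho_j$ for every pair $\{i,j\}$. Call a point *disputed* if one of these labelings differs from $\rho$ at that point. A disputed point belongs to $E$ or is an error of a labeling, so there are at most $2W_k$ of them.

In the second stage, apply Lemma 2.5 for every pair with $P$ the set of disputed points. If some index is given to a disputed point by all $p-1$ second-stage labelings involving that index, assign the point to that class. Leave all other assignments unchanged.

A point which is now wrongly assigned is an error of some labeling: of the first stage if it is undisputed, and of the second otherwise. There are fewer than $p^2$ labelings. Hence the pointwise minimum of their functions $\omega'$ describes the new set $E$ at cost $W_k/2$.

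It remains to supply the windows. In each application we guess whether $\gamma^+=\infty$. In the second stage we use Lemma 2.6(a).

For the first stage, fix a pair $\{i,j\}$, and let $\beta_k$ be the parameter of the window held for it in round $k$. Put $\beta_k=\infty$ as long as there is none, and $\beta_k=0$ after the last round. Call round $k$ *fresh* if $\beta_{k-1}>200\gamma_k^+$; we guess whether this is so. In a round which is not fresh we keep the previous window. In a fresh round we apply Lemma 2.6(b), using the window of round $k-\ell$.

Along a successful run the sequence $\beta_k$ is nonincreasing, so the hypothesis of Lemma 2.6(b) holds. The sequence at least halves in every fresh round, and $\beta_k\le200\gamma_k^+$ in every round. Moreover,

$$\beta_{k+\ell}\le200\gamma_k^-. \tag{17}$$

Indeed, a set attaining $\gamma_k^-$ has at least $M_k/2\ge16W_{k+\ell}$ points in each of the two parts. At most $W_{k+\ell}$ of them are missing from the set $P$ of round $k+\ell$. Thus $\gamma^+_{k+\ell}\le\gamma^-_k$ if that round takes place.

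By (17), the quantity $q_k$ of Lemma 2.6(b) satisfies

$$\log(1/q_k)\le\log H(8\beta_{k-\ell})-\log H\big(\beta_{k+\ell}/(200L)\big).$$

Each $t>0$ belongs to the interval $(\beta_{k+\ell}/(200L),\,8\beta_{k-\ell}]$ for only $O(\log\Lambda)$ fresh rounds $k$. Indeed, apart from the first $\ell$ and the last $\ell$ of them, these rounds have $t/8\le\beta_k<200Lt$. Since $H$ is nondecreasing and $1\le H\le(n+1)^2$, we conclude that

$$\prod_{k\text{ fresh}}q_k\ge n^{-C\log\Lambda}.$$

After the last round, fewer than $2d/\varepsilon^2$ points are wrongly assigned. Making $\lceil2d/\varepsilon^2\rceil$ uniformly random assignments of a point to a class corrects them all with probability at least $(np)^{-\lceil2d/\varepsilon^2\rceil}$.

There are at most $\log_2n$ rounds, and $\log\Lambda=O(\log(pd))$. Along every successful run, the product of our lower bounds for the conditional probabilities of success is therefore at least $n^{-Cp^2d/\varepsilon^4}$. By backward induction over the steps, the total probability of success is at least this number. □

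## 3. Applications to clustering.

Splitting a part never increases (1). Hence an optimal $p$-partition remains optimal when empty parts are allowed, and in particular it is stable.

THEOREM 3.1. *A set of $n$ distinct points in $\mathbb R^d$ has at most $n^{C_pd}$ optimal $p$-partitions for the cost (1), where $C_p\le p^C$. In the model of section 2, they can all be listed in time $n^{O(C_pd)}$, with probability at least $1-e^{-n}$.*

*Proof.* The events that the algorithm of Theorem 2.1 outputs different partitions are disjoint, which gives the count. Run the algorithm $\lceil n^{C_pd}(C_pd\ln n+n)\rceil$ times and keep the cheapest $p$-partitions obtained. By the union bound, the probability of missing an optimal partition is at most $e^{-n}$. □

The distances within parts and the distances between parts have a constant total. The case $p=2$ thus reads as follows.

COROLLARY 3.2. *In the same model, a maximum cut of $n$ distinct points in $\mathbb R^d$, with Euclidean distances as weights, can be found with high probability in time $n^{O(d)}$.*

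We now show that the exponent must grow linearly with $d$. Encode a 2-partition by signs $s_x=\pm1$. Minimizing (1) is then equivalent to minimizing

$$J(s)=\sum_{x,y}s_xs_y|x-y| .$$

LEMMA 3.3. *Let $q$ be a sufficiently large multiple of $4$. Let $X_0$ be a union of vertex sets of regular $q$-gons, inscribed in the unit circles of mutually orthogonal planes through the origin. Then $s$ minimizes $J$ on $X_0$ if and only if it divides every polygon into two arcs of $q/2$ vertices. Every other $s$ exceeds the minimum by at least $q^{-2}$.*

*Proof.* Points of different polygons are at distance $\sqrt2$. So $J(s)$ is $\sqrt2(\sum s_x)^2$ plus, for each polygon, the sum

$$J_0=\sum_{x,y}s_xs_y(|x-y|-\sqrt2)$$

over its vertices. It suffices to prove the assertion for $J_0$. Let $A$ be the set of positive vertices. For fixed $|A|$, the value $J_0$ is $4D(A,A)$ plus a constant.

If $A$ is not an arc, we use the classical polarization argument; cf. [2]. Number the vertices cyclically, and choose distinct $a,b\in A$ with $a+1,b+1\notin A$. The reflection $z\mapsto a+b+1-z$ has $a$ and $b$ on opposite sides of its axis. Replace by its mirror image each point of $A$ on the side of $b$ whose image is not in $A$.

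The sum of distances within the moved set is unchanged, as is the sum of distances from it to the symmetric part of $A$. All distances from the moved set to the other points of $A$ decrease. Since $a$ and $b$ are at distance at least $2/q$ from the axis, their distance decreases by at least $4/q^2$.

If $A$ is an arc of $l<q/2$ vertices, lengthening it by one changes $J_0$ by

$$-4\sum_{t=l+1}^{q-l-1}\big(2\sin(\pi t/q)-\sqrt2\big).$$

So $J_0$ is concave in $l$ on $[0,q/4]$, and decreases by more than $2$ at each step on $[q/4,q/2]$. It remains to compare $l=0$ with $l=q/2$. As $q\to\infty$, the corresponding values of $J_0/q^2$ tend to $4/\pi-\sqrt2$ and $4/\pi-16/\pi^2$, and the second is smaller. □

In particular, for $d\ge2$ there are sets of $n=q\lfloor d/2\rfloor$ points with $\frac12q^{\lfloor d/2\rfloor}$ optimal unordered 2-partitions. To pass to a larger $p$, here and below, add $p-2$ points so remote that each must form a part by itself.

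The exponential time hypothesis (ETH) asserts that 3-SAT cannot be solved in time subexponential in the number of variables. It implies that $k$-CLIQUE on $N$ vertices has no algorithm with running time $f(k)N^{o(k)}$, for any computable $f$ [6]. The idea of representing the choice of $k$ vertices in $k$ orthogonal planes appears in [5].

THEOREM 3.4. *Fix $p\ge2$. Unless ETH fails, no algorithm in the bit model finds an optimal $p$-partition for (1) in time $f(d)\,n^{o(d)}$ with $f$ computable. This holds even for integer coordinates of $O(\log n)$ bits. Under the randomized version of ETH, it also holds for randomized algorithms.*

*Proof.* It is enough to treat $p=2$. Consider a graph with vertices $0,\dots,N-1$ and at least one edge, and let $3\le k\le N$. Take $d=2k+2$. Place polygons as in Lemma 3.3 in planes numbered $0,\dots,k$, with $q$ a multiple of $4N$.

For an optimal $s$ on $X_0$ we have $\sum s_yy=\mu\theta$, where $\mu=2/\sin(\pi/q)$ and $\theta=(\theta_0,\dots,\theta_k)$ consists of planar unit vectors. Rotate the polygons so that the possible angles of each $\theta_a$ are the multiples of $2\pi/q$. For $|x|\le1/2$,

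$$\sum_{y\in X_0}s_y|x-y|=-\mu\langle x,\theta\rangle+O(kq|x|^2). \tag{18}$$

Let $e_\alpha$ be the planar unit vector of angle $2\pi\alpha/N$. Put $\zeta=N^{-2}$ and $\tau=\langle\theta_0,e_0\rangle$. For every $1\le a<b\le k$ and every ordered edge $(\alpha,\beta)$, let

$$\lambda=\langle\theta_a,e_\alpha\rangle+\langle\theta_b,e_\beta\rangle,$$

and take the two linear functionals $\lambda-(2-\zeta)\tau$ and $\lambda+2\tau$. If there are $m$ such choices, also take the functional $4m\tau$. Let $\mathcal V$ be the set of the $2m+1$ distinct vectors representing these functionals, and put

$$\Phi(\theta)=\sum_{v\in\mathcal V}|\langle v,\theta\rangle| .$$

Since $\Phi$ is even, we may assume $\tau\ge0$. Raising $\tau$ to $1$ does not decrease $\Phi$, because of the last functional. At $\tau=1$ each pair of functionals contributes

$$4-\zeta+2\max(0,\lambda-2+\zeta).$$

A unit vector has inner product greater than $1-\zeta$ with at most one $e_\alpha$. Hence

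$$\Phi\le\Phi^*:=4m+m(4-\zeta)+2\zeta\binom k2 .$$

Equality is attained if the graph has a $k$-clique. Conversely, if $\Phi(\theta)>\Phi^*-2\zeta$, then the vectors $e_\alpha$ nearest to $\theta_1,\dots,\theta_k$ give a $k$-clique.

Now let $X=X_0\cup t\mathcal V$ for a small $t>0$, and let $R=\max_{v\in\mathcal V}|v|$. By (18), the best extension to $X$ of an optimal sign vector on $X_0$ has value

$$\min_{X_0}J-2t\mu\Phi(\theta)+O\big(t|\mathcal V|^2R+t^2kq|\mathcal V|R^2\big).$$

Choose first $q$ and then $1/t$ to be sufficiently large polynomials in $N$. Then the error term is less than $t\mu\zeta/2$ in absolute value. Also, all terms involving $t\mathcal V$ together contribute less than $q^{-2}/4$ in absolute value, for any signs. By Lemma 3.3, an optimal partition of $X$ is therefore optimal on $X_0$, and its vector $\theta$ reveals a $k$-clique if there is one.

All the gaps used are at least $N^{-C}$. So the conclusion survives rounding the coordinates to $O(\log N)$ bits and scaling them to integers. Since $N\le n\le N^C$ and $d=2k+2$, the theorem follows from [6]. □

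## 4. Some concluding remarks.

For squared distances, the bound $n^{O(d)}$ comes from the simple shape of the surfaces between optimal parts. We obtained the same bound for ordinary distances without describing these surfaces. Stability was used only through inequality (3) and the sign of $g$ on the two parts.

The counting statement of Theorem 3.1 does not depend on a model of computation. The algorithm assumes exact real arithmetic, since comparing the costs of two given partitions already means comparing sums of square roots. We close with two questions.

(i) Does the bound $n^{O(d)}$ hold for shape-partitions, in which the sizes of the $p$ parts are prescribed? Our proof does not cover them. In particular, Lemma 2.2 interchanges sets of unequal mass.

(ii) Our exponent is linear in $d$ but only polynomial in $p$. Can it be reduced to $O(pd)$, and can the algorithm be made deterministic with the same dependence on $d$?

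## REFERENCES

[1] A. A. Ageev, A. V. Kel'manov, and A. V. Pyatkin, *Complexity of the weighted max-cut in Euclidean space*, J. Appl. Ind. Math., 8 (2014), pp. 453–457.

[2] A. Baernstein II and B. A. Taylor, *Spherical rearrangements, subharmonic functions, and ∗-functions in n-space*, Duke Math. J., 43 (1976), pp. 245–268.

[3] E. Boros and P. L. Hammer, *On clustering problems with connected optima in Euclidean spaces*, Discrete Math., 75 (1989), pp. 81–88.

[4] E. Boros and F. K. Hwang, *Optimality of nested partitions and its application to cluster analysis*, SIAM J. Optim., 6 (1996), pp. 1153–1162.

[5] S. Cabello, P. Giannopoulos, C. Knauer, D. Marx, and G. Rote, *Geometric clustering: Fixed-parameter tractability and lower bounds with respect to the dimension*, ACM Trans. Algorithms, 7 (2011), article 43.

[6] J. Chen, X. Huang, I. A. Kanj, and G. Xia, *Strong computational lower bounds via parameterized complexity*, J. Comput. System Sci., 72 (2006), pp. 1346–1367.

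[7] W. Fernandez de la Vega, M. Karpinski, C. Kenyon, and Y. Rabani, *Approximation schemes for clustering problems*, in Proc. 35th ACM Symposium on Theory of Computing, 2003, pp. 50–58.

[8] W. Fernandez de la Vega and C. Kenyon, *A randomized approximation scheme for metric MAX-CUT*, J. Comput. System Sci., 63 (2001), pp. 531–541.

[9] W. D. Fisher, *On grouping for maximum homogeneity*, J. Amer. Statist. Assoc., 53 (1958), pp. 789–798.

[10] M. Inaba, N. Katoh, and H. Imai, *Applications of weighted Voronoi diagrams and randomization to variance-based k-clustering*, in Proc. 10th ACM Symposium on Computational Geometry, 1994, pp. 332–339.

[11] D. R. Karger and C. Stein, *A new approach to the minimum cut problem*, J. ACM, 43 (1996), pp. 601–640.

[12] M. Karpinski, A. Lingas, and D. Sledneu, *Optimal cuts and partitions in tree metrics in polynomial time*, Inform. Process. Lett., 113 (2013), pp. 447–451.

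[13] Karthik C. S., E. Lee, Y. Rabani, C. Schwiegelshohn, and S. Zhou, *A fixed parameter sublinear time approximation scheme for metric min-sum clustering*, arXiv:2610.15148, 2026.

[14] G. Pisier, *Remarques sur un résultat non publié de B. Maurey*, Séminaire d'Analyse Fonctionnelle 1980–1981, exposé 5, École Polytechnique, Palaiseau, 1981.

[15] G. Pisier, *Grothendieck's theorem, past and present*, Bull. Amer. Math. Soc., 49 (2012), pp. 237–323.

[16] I. J. Schoenberg, *On certain metric spaces arising from Euclidean spaces by a change of metric and their imbedding in Hilbert space*, Ann. of Math., 38 (1937), pp. 787–793.
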